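# THE GALOIS GROUP OF A STOCHASTIC GAME WITH GENERIC PAYOFFS

Claude

*Autonomous unpublished manuscript*

*Introduction.*—A stochastic game, as defined by Shapley,¹ is played on $N$ positions. At position $k$ the two players simultaneously pick one of $m_k$ rows and one of $n_k$ columns. If they pick $i$ and $j$, the second pays the first $a_{ij}^k$, and play continues at position $l$ with probability $p_{ij}^{kl}$. With the remaining probability, assumed positive, play ends. We call $(p_{ij}^{kl})$ the *law* and $A=(A^1,\ldots,A^N)$ the *payoffs*. The game is *discounted* if all stop probabilities equal one number $s$.

For a vector $v=(v^1,\ldots,v^N)$, let $M^k(v)$ be the matrix with elements $v^k-\sum_l p_{ij}^{kl}v^l$. The value $\phi$ depends continuously on the payoffs and is the only real solution of

$$\operatorname{val}[A^k-M^k(\phi)]=0,\qquad k=1,\ldots,N. \tag{1}$$

Once $\phi$ is known, optimal stationary strategies can be found by rational operations and comparisons.

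Shapley remarked that exact solutions are hard to obtain and that rational data may give an irrational value. We ask what an exact solution requires when the law is given and the payoffs are free. To answer this we determine the Galois group of the value, for *every* law and generic payoffs.

When the rows and columns in use are specified, the positions fall into partially ordered blocks, found by linear algebra. Each block has a degree, and the group is the full wreath product of the symmetric groups of these degrees (Theorem 1). For a rational law, it follows that radicals solve the game for all payoffs if and only if no block degree exceeds four. If the largest is $d\geq5$, equations of degree at most $d$ always suffice, and for some integer payoffs those of lower degree do not.

We compute the degrees for generic laws on any graph and for generic discounted laws (Theorem 3). In particular, the largest algebraic degree of the value of a rational discounted game with $N$ positions of size $m\times m$, $m\ge2$, is exactly

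$$m^N-(m-1)^N .$$

The same holds for undiscounted values.

Earlier work found laws that always give rational values² and gave bounds for the algebraic degree.³˒⁴ It is also known that radicals cannot solve every individual game; indeed every real algebraic number is a value.⁵ Our plan of proving double transitivity and then finding a transposition follows Harris.⁶ The nearest result in form is Esterov's theorem on sparse polynomial systems.⁷ That theorem requires independent coefficients, whereas ours are tied together by determinants.

*Reduction to Blocks.*—A matrix game of value zero has a singular square submatrix.⁸ Hence $\phi$ satisfies

$$\det[A^k-M^k(v)]=0,\qquad k=1,\ldots,N, \tag{2}$$

for some *selection*, by which we mean a choice of one square submatrix at each position. This system has been used before.⁴˒⁹ We fix a selection, and until Theorem 2 the symbols $A^k$, $M^k$ denote the selected submatrices, of order $r_k$.

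Let $z_k$ be the upper left element of $M^k(v)$. The coefficient matrix of $z_1,\ldots,z_N$ has a strictly dominant diagonal, so we may take these forms as coordinates. Theorem 1 uses nothing else about the law: the $M^k(z)$ may be any square matrices of complex linear forms with $z_k$ in the corner. We write $M(z)$ for the array $(M^1(z),\ldots,M^N(z))$.

Let $D$ be the dimension of the complex payoff space. "Generic" will mean "outside a proper algebraic subset," and a solution is *simple* if the Jacobian does not vanish there. The pairs $(A,z)$ satisfying (2) are parametrized by $z$ and the singular matrices $A^k-M^k(z)$. They therefore form an irreducible variety of dimension $D$. When every $A^k$ is $\operatorname{diag}(0,1,\ldots,1)$, the solution $z=0$ is simple. Thus for generic $A$ there is a fixed number $d\geq1$ of solutions, all simple.

The equations are homogeneous in $(A,z)$, so the exceptional $A$ lie in a hypersurface $\Sigma$ which is a cone. Continuation along loops that avoid $\Sigma$ permutes the solutions. The resulting group is unchanged if $\Sigma$ is enlarged, and it is the Galois group of (2) over $\mathbb C(A)$.⁶

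Suppose that $A^k-M^k(z)$ has corank one, as it must at a simple solution, and let $x^k,y^k$ be its left and right null vectors. The differential of its determinant is then a non-zero multiple of

$$x^k\,\mathrm dA^k\,y^k-\rho_k(\mathrm dz),\qquad\text{where }\rho_k(\cdot)=x^kM^k(\cdot)y^k. \tag{3}$$

Draw an arrow from $k$ to $l$ if $z_l$ occurs in $M^k(z)$. A set of positions is *closed* if no arrow leaves it. The *blocks* are the strongly connected components, and a block is *below* $C$ if it differs from $C$ and can be reached from $C$.

The equations of a closed set form by themselves a system of the same kind as (2). So do the equations of a block $C$ when we put $z_l=0$ for $l\notin C$. The generic number of solutions of this last system is the *degree* $d_C$.

Suppose the coordinates below $C$ have been found, and let $z^\circ$ have these coordinates and zeros elsewhere. The equations of $C$ are then its block system with payoffs $A^k-M^k(z^\circ)$. For generic $A$ we can therefore solve block by block, and $d=\prod_C d_C$.

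LEMMA 1. *For generic $A$ and any two solutions $z,z'$, the set $T$ of positions at which $M^k(z)=M^k(z')$ is closed. The difference $z-z'$ lies in $W_T=\{z: z_k=0\text{ for }k\in T\}$, and avoids any proper algebraic subset of $W_T$ assigned in advance.*

*Proof:* Fix $T$, and let $u$ be the dimension spanned by the elements of the $M^k$, $k\in T$. Then $u\geq|T|$, with equality just when $T$ is closed. The pairs $z,z'$ that give $T$ form a set of dimension at most $2N-u$.

Given the pair, $A^k$ is subject to one condition if $k\in T$. It is subject to two if $k\notin T$, because $\det B$ and $\det(B+Y)$ are irreducible, non-proportional polynomials in $B$ when $Y\neq0$. So the triples $(A,z,z')$ have dimension at most

$$(2N-u)+D-|T|-2(N-|T|)=D-(u-|T|). \tag{4}$$

This is less than $D$ unless $T$ is closed. It also falls below $D$ if $z-z'$ is confined to a proper algebraic subset of $W_T$.

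*The Group of a Block.*—Throughout this section the system is a single block with $d\geq2$. Let $e_k$ be the largest rank of $M^k(z)$. The $k$th equation has degree at most $e_k$ in $z$, so some $e_k$ is at least two.

LEMMA 2. *The group is doubly transitive.*

*Proof:* The members of a linear space of matrices of rank at most one have a common row factor or a common column factor. Transposing the matrices at a position does not alter (2). So when $e_k=1$ we may suppose that $M^k(z)$ is a variable column times a fixed row.

Take generic $A$ and distinct solutions $z,z'$, with right null vectors $y^k,y'^k$. In Lemma 1 the set $T$ is empty, and we may assume that $M^k(z-z')$ has rank $e_k$ for every $k$. We claim that $y^k$ and $y'^k$ are independent. Otherwise $M^k(z-z')y^k=0$.

If $e_k=1$, this forces $M^k(z)y^k=0$, so that $A^k$ is singular, which is not generic. If $e_k\geq2$, then for given $z,z'$ the direction of $y^k$ has $r_k-1-e_k$ degrees of freedom, while $A^ky^k=M^k(z)y^k$ imposes $r_k$ conditions. Thus $A^k$ is subject to at least three conditions, and the count (4) falls below $D$. This proves the claim.

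Now consider all $(A,z,z',y,y')$ such that, for each $k$, the vectors $y^k,y'^k$ are independent and

$$A^ky^k=M^k(z)y^k,\qquad A^ky'^k=M^k(z')y'^k .$$

These form a bundle of affine spaces over a Zariski open set of $(z,z',y,y')$, and hence an irreducible variety. Its open part with $A$ generic and $z\neq z'$ is connected. By the claim, this part maps onto the covering space of ordered pairs of distinct solutions. That covering is therefore connected, which is the assertion.

To obtain a transposition we shall make two solutions coalesce. The next lemma supplies the null vectors at the point where they meet.

LEMMA 3. *Let finitely many payoff arrays $\sigma$ be given, none of the form $M(z)$, and let $e_k\geq2$. There are vectors $x^l,y^l,h$ and non-zero numbers $c_l$, with $c_k=1$, for which the following hold, where $\rho_l=x^lM^ly^l$ and $S=M^k(h)$.*

(i) *The $\rho_l$ with $l\neq k$ are independent, all $\rho_l$ vanish at $h$, and $\sum_l c_l\rho_l=0$.*

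(ii) *$x^kS\neq0$ and $Sy^k\neq0$.*

(iii) *$\sum_l c_lx^l\sigma^ly^l\neq0$ for each given $\sigma$.*

*Proof:* We use Rado's theorem:¹⁰ finitely many sets of vectors have linearly independent representatives if every $j$ of them together span at least $j$ dimensions. Our sets will be the sets of elements of the $M^l$. If $T$ is a non-empty proper set of positions, an arrow leaves it, so its matrices span at least $|T|+1$ dimensions.

Choose $x^l,y^l$ generically for $l\neq k$. The resulting forms $\rho_l$ are independent, since $\rho_l=z_l$ is a possible choice. Let $h$ span their common null space. For $l\neq k$, let $\Pi_l$ be the plane on which all $\rho_j$ with $j\neq k,l$ vanish. Apply Rado's theorem with $k$ taken twice, $l$ omitted, and every other position taken once. It shows that $M^k$ is one-to-one on $\Pi_l$ for some choice of the $\rho_j$, and hence for the generic choice. By symmetry the same is true of $M^l$.

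Consequently, varying $x^l,y^l$ alone moves the direction of $h$ within $\Pi_l$, generically with non-zero derivative. The planes $\Pi_l$, together with $h$, span $\mathbb C^N$. So the possible directions of $h$ are dense, and for our generic choice $S$ has rank $e_k\geq2$.

For each $\sigma$, adjoin a variable $z_0$ and extend $M^l(z)$ to $M^l(z)+z_0\sigma^l$. Since $\sigma$ is not of the form $M(z)$, the elements of all these matrices span $N+1$ dimensions. Apply Rado's theorem with $k$ taken twice and every other position once. It shows that the extended $M^k$ is one-to-one on the plane $\Pi_\sigma$ where the extended $\rho_l$, $l\neq k$, vanish.

In each plane $\Pi_l$ or $\Pi_\sigma$ take a vector $h'$ independent of $h$. Then $M^k(h')$ is not a multiple of $S$. The quadric $xSy=0$ is irreducible, because $S$ has rank at least two. It therefore contains a point $(x^k,y^k)$ that satisfies (ii) and has $x^kM^k(h')y^k\neq0$ for all these $h'$.

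As $\rho_k(h)=0$, there is a relation $\sum c_l\rho_l=0$ on $\mathbb C^N$ with $c_k=1$. Evaluating it at $h'\in\Pi_l$ gives $c_l\neq0$. The extended sum $\sum c_l\rho_l$ equals $z_0\sum c_lx^l\sigma^ly^l$, and evaluating it at $h'\in\Pi_\sigma$ gives (iii).

LEMMA 4. *Let $\sigma_1,\ldots,\sigma_b$ be payoff arrays, no two of which differ by an array $M(z)$. The $b$ systems with payoffs $A-\sigma_\alpha$ have as their joint group the direct product of $b$ symmetric groups $\mathfrak S_d$.*

*Proof:* It suffices to find, for each $\alpha$, a loop that transposes two solutions of the $\alpha$th system and fixes every other solution of every system. By Lemma 2, its conjugates give all transpositions of the $\alpha$th system. After a translation we may suppose $\sigma_\alpha=0$. Apply Lemma 3 to the other $\sigma_\beta$.

We first construct a double solution. Choose matrices $B^l$ of corank one with null vectors $x^l,y^l$, so that $z=0$ is a solution for $A=B$. Use bases in which $x^k,y^k$ are the first unit vectors. Then $B^k$ is a non-singular matrix $B'$ bordered by zeros. The matrix $S$ has a zero corner, and the rest of its first row and first column, say $S'$ and $S''$, are non-zero by (ii). Thus

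$$\det[B^k-tS]=-t^2(\det B')\,S'B'^{-1}S''+O(t^3),$$

and we choose $B'$ to make the coefficient of $t^2$ non-zero.

By (i), the equations $l\neq k$ define a smooth curve $\gamma(t)=th+O(t^2)$. Multiplying each $B^l$, $l\neq k$, by a large number $L$ replaces this curve by $L\gamma(t/L)$, whose coefficient of $t^2$ is as small as we please. We may therefore suppose that the $k$th determinant vanishes on the curve to exactly the second order.

For $A$ near $B$, the equations $l\neq k$ define a neighboring curve, on which the $k$th determinant is a function $f(A,t)$. By Weierstrass preparation, $f$ is a unit times a monic quadratic in $t$. Let $\Delta(A)$ be its discriminant. At a double root, $\mathrm d\Delta$ is a non-zero multiple of $\mathrm df$, and the forms $\rho_l$ belonging to that solution satisfy a relation $\sum c_l\rho_l=0$ with $c_k=1$. Using (3) to eliminate $\mathrm dz$, we obtain

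$$\mathrm d\Delta=\kappa\sum_l c_l\,x^l\,\mathrm dA^l\,y^l,\qquad\kappa\neq0. \tag{5}$$

Hence $\Delta=0$ defines near $B$ a smooth piece of hypersurface $H\subset\Sigma$. By continuity, all $c_l\neq0$ and all $\mathrm d\Delta(\sigma_\beta)\neq0$, $\beta\ne\alpha$, along it. A small loop about $H$ interchanges the two solutions near $0$.

We next choose where to put the loop. No open piece of $H$ lies in $\Sigma+\sigma_\beta$. For this is a cone with vertex $\sigma_\beta$, while $\Sigma$ is a cone with vertex $0$. The tangent space of such a piece at a general point $A$ would contain both $A-\sigma_\beta$ and $A$, contrary to $\mathrm d\Delta(\sigma_\beta)\neq0$. Also, matrices of corank two or more have codimension four, so the payoffs admitting a solution with such a matrix lie in an algebraic set of codimension at least three.

Center the loop at a point $A_*$ of $H$ which lies in none of these sets, and near which $\Sigma$ coincides with $H$. The loop then fixes the solutions of the other systems. Let $z_*$ be the double solution at $A_*$, and $y_*^l$ its right null vectors. Note that $z_*$ is an isolated solution.

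It remains to treat the other $d-2$ solutions. Suppose that the loop moves one of them, $z(A)$. Take $\Delta$ as one of the local coordinates. Being algebraic, $z(A)$ has a convergent expansion in fractional powers of $\Delta$, with finitely many negative exponents and with coefficients holomorphic in the other coordinates. Let $\omega\Delta^\theta$ be its first term with $\theta\neq0$. Moving $A_*$ slightly along $H$, we may suppose $\omega\neq0$ at $A_*$. By (3), the null vectors of $z(A)$ satisfy

$$x^l\,\mathrm dA^l\,y^l=\rho_l(\mathrm dz),\qquad l=1,\ldots,N. \tag{6}$$

If $\theta\geq1$, then $z(A)$ has a finite limit and $\mathrm dz$ stays bounded as $A\to A_*$. Give the null vectors unit length and pass to the limit in (6) along a subsequence. The left sides remain independent, and hence so do the $\rho_l$. The limit of $z(A)$ is then a simple solution, and $z(A)$ is single-valued near $A_*$, a contradiction. Therefore $\theta<1$, and

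$$\mathrm dz=\theta\Delta^{\theta-1}\bigl(\omega\,\mathrm d\Delta+o(1)\bigr).$$

Choose a linear form $\lambda$ with $\lambda(\omega)\neq0$. Off $\Sigma$ the $\rho_l$ are a basis, so by (6), $\lambda(\mathrm dz)$ is a linear combination of the $x^l\,\mathrm dA^l\,y^l$. Suitably scaled, it tends to (5), in which every $c_l$ is non-zero. Comparing the terms in $\mathrm dA^l$, we see that the direction of $y^l$ tends to that of $y_*^l$, for every $l$.

Now pass to the limit in $[A^l-M^l(z(A))]y^l=0$. If $\theta<0$, we get $M^l(\omega)y_*^l=0$. If $\theta>0$, then $z(A)$ has a limit $\bar z\neq z_*$, and we get $M^l(\bar z-z_*)y_*^l=0$. In either case some $w\neq0$ satisfies $M^l(w)y_*^l=0$ for all $l$. The whole line $z_*+tw$ then solves (2) at $A_*$. This is impossible, since $z_*$ is isolated, and the lemma is proved.

*The Group of the Game.*—Return to an arbitrary system (2), with generic $A$. Two solutions *agree on* $T$ if they have the same $z_k$ for $k\in T$. Let $G$ be the group of all permutations of the solutions that preserve agreement on every closed set. This is the generalized wreath product¹¹ of the groups $\mathfrak S_{d_C}$ over the ordered set of blocks. The Galois group is evidently contained in $G$. We show by induction on the number of blocks that it is all of $G$.

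Let $C$ be a block that is below no other. Let $T$ be its complement and $T_0$ the union of the blocks below $C$. Both are closed. The system of $T_0$ has

$$b_C=\prod_{C'\text{ below }C}d_{C'}$$

solutions $z_\alpha^\circ$, which we extend by zeros. By induction, the Galois group induces on the solutions of $T$ all the permutations that $G$ does. An element of $G$ that acts trivially on them is determined by its action on the solutions of $T_0\cup C$, where it permutes the $d_C$ continuations of each $z_\alpha^\circ$. Such elements therefore form a subgroup of $(\mathfrak S_{d_C})^{b_C}$, and it suffices to realize this whole product by loops.

Vary the payoffs in $C$ alone, and put $\sigma_\alpha=(M^k(z_\alpha^\circ))_{k\in C}$. Suppose that $\sigma_\alpha-\sigma_\beta=(M^k(w))_{k\in C}$ for some $w$ supported on $C$. If $z_\alpha^\circ+z$ is a continuation of $z_\alpha^\circ$ to $T_0\cup C$, then $z_\beta^\circ+w+z$ is a continuation of $z_\beta^\circ$, and the two give the same matrices throughout $C$. By Lemma 1 they give the same matrices throughout $T_0$, so $\alpha=\beta$. Thus Lemma 4 applies when $d_C\ge2$, and for $d_C=1$ there is nothing to realize. The induction is complete.

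Finally, let $\lambda$ be a linear form, such as $v^k$. Let $T(\lambda)$ be the least closed set containing every $l$ for which $z_l$ occurs in $\lambda$. By Lemma 1, two solutions give $\lambda$ the same value exactly when they agree on $T(\lambda)$. We have proved:

THEOREM 1. *For every law and every selection, the Galois group of* (2) *over the field $\mathbb C(A)$ of indeterminate payoffs is the wreath product $G$, of order*

$$\prod_C (d_C!)^{b_C}.$$

*The degree of $v^k$ over $\mathbb C(A)$ is the product of the $d_C$ with $C\subset T(v^k)$.*

We now pass from indeterminate payoffs to numerical ones.

THEOREM 2. (a) *Let $K$ be a field of real numbers containing the law and the payoffs. For some selection, with block degrees $d_1,\ldots,d_n$, there are fields $K=K_0\subset\cdots\subset K_n$ such that $[K_j:K_{j-1}]\leq d_j$ and all $\phi^k$ lie in $K_n$.*

(b) *Let the law be rational. For all integer payoffs outside a set of density zero, the conjugates of $\phi$ over $\mathbb Q$ are the solutions of* (2) *for some selection. Their Galois group and the degrees of the $\phi^k$ are those of Theorem 1. Each selection occurs on a set of positive lower density.*

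*Proof:* (a) Choose a rational array $A'$ such that $A+tA'$ is generic, for every selection, for all but finitely many $t$. By (1), the value of this game is a semi-algebraic function of $t$. For small $t>0$ it is therefore a Puiseux series in $t$, and it satisfies (2) for one fixed selection.

Number the blocks so that each follows those below it. Let $L_j$ be generated over $L_0=K(t)$ by the $z$-coordinates of the series in the first $j$ blocks. The coordinates in block $j$ satisfy a system over $L_{j-1}$ with only $d_j$ solutions, so $[L_j:L_{j-1}]\leq d_j$.

Let $K_j$ consist of the limits, as $t\to0$, of the bounded elements of $L_j$. Then $K_0=K$, and $K_n$ contains each $\phi^k$ by continuity. A linear relation over $L_{j-1}$ can be scaled so that its coefficients are bounded and one of them is $1$. Taking limits gives $[K_j:K_{j-1}]\leq d_j$.

(b) The group over $\mathbb Q(A)$ contains the group over $\mathbb C(A)$ and preserves agreement on closed sets, so it too is $G$. By Hilbert's irreducibility theorem in its quantitative form,¹² the integer specializations of $A$ that change the Galois group have density zero. Discard these, and the non-generic $A$, for every selection. Since $\phi$ satisfies one of the systems (2) and $G$ is transitive, all but the last assertion follows.

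Given a selection, define $B^k$ as follows. Its selected submatrix is the identity with $1/r_k$ subtracted from every element. Its other elements are $1$ in the selected rows, $-1$ in the selected columns, and $0$ elsewhere. For any real matrix near $B^k$, the selected subgame is completely mixed, and its optimal strategies are optimal in the whole matrix. Such a matrix has value zero if and only if its selected submatrix is singular. Now $\phi=0$ for the payoffs $B$. By continuity and homogeneity, $\phi$ satisfies the given system (2) on an open cone of payoffs, and an open cone has positive lower density.

COROLLARY. *Let the law be rational, and let $d^*$ be the largest block degree over all selections. The value is obtainable from the payoffs by radicals, for all real payoffs, if and only if $d^*\leq4$. It is so obtainable by square roots if and only if $d^*\leq2$. If $d^*\geq5$, successive equations of degree at most $d^*$ always suffice, and for some integer payoffs no succession of radicals and equations of lower degree does.*

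*Proof:* Sufficiency follows from (a). For necessity, take payoffs as in (b) for a selection attaining $d^*$. If $d^*\geq3$, the order of $G$ is not a power of two. If $d^*\geq5$, then $G$ has the alternating group of degree $d^*$ as a composition factor. Radicals and equations of lower degree produce only cyclic factors and factors of order at most $(d^*-1)!$.

*Computation of the Degree.*—Let $\Lambda$ be a directed graph on the positions, with loops allowed and counted as circuits. A law is *carried by* $\Lambda$ if $p_{ij}^{kl}=0$ whenever $kl$ is not an edge.

THEOREM 3. *Fix a selection with all $r_k\geq2$.*

(a) *For a generic law carried by $\Lambda$, the blocks are the strong components of $\Lambda$, ordered by accessibility, and*

$$d_C=\sum_T\ \prod_{k\in T}(r_k-1), \tag{7}$$

*where $T$ runs over the subsets of $C$, including the empty one, that can be covered by vertex-disjoint circuits of $\Lambda$.*

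(b) *For a generic discounted law with given $s$, $0<s<1$, there is one block, and*

$$d=\prod_k r_k-\prod_k(r_k-1). \tag{8}$$

*For arbitrary laws of these two kinds and arbitrary orders $r_k\geq1$, the expression* (7) *bounds the product of the block degrees within the strong component $C$, and* (8) *bounds $d$.*

*Proof:* In case (a) let $Q_k$ be spanned by the $v^l$ with $kl$ an edge, and put $\nu_k=v^k$. In case (b) let $Q_k$ consist of the forms that vanish at $(1,\ldots,1)$, and put $\nu_k=sv^k$. Let $Q_k^+$ be spanned by $Q_k$ and $\nu_k$. The elements of $M^k$ lie in $\nu_k+Q_k$, and the laws are Zariski dense among all arrays with this property.

If $r_k\geq2$ and the law is generic, a second element of $M^k$ differs from $z_k$ by a generic member of $Q_k$, chosen independently of the forms $z_l$. For a closed $T$, the span of the $z_l$, $l\in T$, must therefore contain $Q_k^+$ for every $k\in T$. In case (b) this makes $T$ empty or everything. In case (a) it means that no edge of $\Lambda$ leaves $T$.

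Conversely, a set that no edge leaves is closed for every law carried by $\Lambda$, and its $z_l$ span the same space as its $v^l$. The system of a strong component is thus obtained by putting $v^l=0$ outside it. In case (a) we may accordingly assume that $\Lambda$ is strongly connected.

We use the following product bound.¹³ Suppose that each of $N$ polynomials in $N$ unknowns is a sum of products $f_1\cdots f_r$, where $f_j$ lies in a prescribed linear space of affine functions containing the constants. The spaces and $r$ may differ from one polynomial to another. Then the system has no more simple solutions than it has when each polynomial is a single generic product.

Subtract the first row of $A^k-M^k$ from the other rows, and then do the same with the columns. The corner of $M^k$ is now free in $\nu_k+Q_k$, and its other elements are free in $Q_k$. So the determinant is a sum of products in which one factor has linear part in $Q_k^+$ and $r_k-1$ factors have linear parts in $Q_k$. A single generic product of this kind is realized, up to a scalar, by diagonal matrices. Simple solutions persist under perturbation. Hence the product bound holds for all laws of the class and is attained by generic ones.

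To solve the product system, choose one factor from each equation. Let $T$ be the set of positions at which it is one of the last $r_k-1$. The choice contributes one simple solution if the linear parts are independent, and none otherwise. Different choices give different solutions, since the constant terms are generic.

In case (a), independence holds just when some permutation takes each $k\in T$ along an edge, and each other $k$ along an edge or to itself. This gives (7). In case (b), it holds unless $T$ is everything. This gives (8).

*Examples and Applications.*—1. Consider rational discounted games with $N$ positions of size $m\times m$, $m\geq2$. By Theorems 2 and 3, the degree of $\phi$ never exceeds

$$d=m^N-(m-1)^N .$$

For each rational $s$ in $(0,1)$ there are games in which every $\phi^k$ has degree $d$ and group $\mathfrak S_d$. The earlier examples³ have degree $m^{N-1}$, and the earlier upper bound⁴ is the rank of an auxiliary matrix of order at most $m^N$.

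Two $2\times2$ positions thus call for a cubic. Two $3\times3$ positions give $\mathfrak S_5$, and three $2\times2$ positions give $\mathfrak S_7$. Whenever $d\geq5$, the games with group $\mathfrak S_d$ cannot be solved by any finite succession of radicals and of games with fewer positions of size at most $m\times m$. Indeed, by Theorem 2 and Bézout's theorem, each such auxiliary game extends the field by a degree of at most $m^{N-1}<d$.

2. The same number $d$ is the largest degree of an undiscounted value for these sizes. Let $p=(1-s)q$, where $q$ is a rational law without stopping, and let the payoffs be rational. For small $s>0$, the quantity $s\phi^k$ is a root of an irreducible rational polynomial $f(s,X)$, and it tends to the undiscounted value.¹⁴ By Hilbert's theorem and Example 1, $f$ has degree at most $d$ in $X$. The limit is a root of the non-zero polynomial $f(0,X)$.

For the converse take $q$ positive, rational and generic. Give $M^k$ the elements $g+u^k-\sum_l q_{ij}^{kl}u^l$, with unknowns $g,u^1,\ldots,u^{N-1}$ and $u^N=0$. The corner elements are independent, because the corresponding Markov chain is irreducible. Theorem 1 and the proof of Theorem 3(b) apply, with $\nu_k=g$ and $Q_k$ spanned by the $u^l$.

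At the payoffs $B$ of Theorem 2, zero is a simple solution, again by irreducibility. So on an open cone of payoffs some real solution of (2) satisfies $\operatorname{val}[A^k-M^k]=0$ for all $k$. Shapley's contraction then gives $\phi^k=g/s+O(1)$, and $g$ is the undiscounted value. By Hilbert's theorem it has degree $d$ for some integer payoffs.

3. Suppose each player has at least two choices everywhere, and put $r_k=\min(m_k,n_k)$. Then all games of these sizes carried by $\Lambda$ are solvable by radicals if and only if each strong component containing a circuit is either one position with $r_k\leq4$ or two positions with $r_k=r_l=2$. For (7) gives $r_k$ for one position and $r_kr_l$ for two. A larger component contributes at least five terms: the empty set, three single positions, and a pair on a circuit.

4. Special laws can behave quite differently. Let $\Lambda$ have no loops. At $k$ each player either passes or names a successor of $k$. If both name $l$, play moves there with probability $\tfrac12$; in every other event it ends. Row and column operations turn $M^k$ into the diagonal matrix with elements $v^k$ and $-\tfrac12v^l$.

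For the full selection the blocks are the strong components. The product bound, attained by diagonal payoffs, shows that $d_C$ is the permanent of the adjacency matrix of $C$ plus the identity. This is the number of families of disjoint circuits in $C$, counting the empty family. The same bound holds for smaller selections, since each unknown enters $M^k$ through a matrix of rank one.

Radicals therefore suffice for all payoffs exactly when no component has more than four such families. A single circuit of any length needs only one square root, while the complete graph gives the symmetric group of degree $N!$. Since permanents are #P-hard to compute,¹⁵ no easily evaluated formula for the degree of an arbitrary law should be expected.

5. By Bézout's theorem, $d$ is at most the product of the largest ranks of the $M^k(v)$. This rank is one at a position where a single player controls the transitions. Theorem 2(a) thus contains the known rationality of discounted values when every position is of that kind.² Radicals still suffice if joint control is allowed at two positions with $\min(m_k,n_k)=2$, or at one position with $\min(m_k,n_k)\leq4$.

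---

¹ Shapley, L. S., *Proc. Nat. Acad. Sci.*, **39**, 1095–1100 (1953).

² Parthasarathy, T., and Raghavan, T. E. S., *J. Optim. Theory Appl.*, **33**, 375–392 (1981); Filar, J. A., *ibid.*, **34**, 503–515 (1981).

³ Hansen, K. A., Koucký, M., Lauritzen, N., Miltersen, P. B., and Tsigaridas, E., "Exact Algorithms for Solving Stochastic Games," arXiv:1202.3898.

⁴ Attia, L., and Oliu-Barton, M., "Shapley–Snow Kernels, Multiparameter Eigenvalue Problems and Stochastic Games," arXiv:1810.08798; Oliu-Barton, M., arXiv:1810.13019.

⁵ Asadi, A., and Chatterjee, K., arXiv:2609.11583, proving a conjecture of Oliu-Barton, M., and Vigeral, G., *Oper. Res. Lett.*, **51**, 555–559 (2023). See also Avrachenkov, K., Ejov, V., Filar, J. A., and Moghaddam, A., arXiv:1712.05498.

⁶ Harris, J., *Duke Math. J.*, **46**, 685–724 (1979).

⁷ Esterov, A., *Compositio Math.*, **155**, 229–245 (2019). For wreath products in that setting see Esterov, A., and Lang, L., *Selecta Math.*, **28** (2022).

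⁸ Shapley, L. S., and Snow, R. N., *Contributions to the Theory of Games I*, Annals of Mathematics Studies No. 24, Princeton, 1950, pp. 27–35.

⁹ Szczechla, W. W., Connell, S. A., Filar, J. A., and Vrieze, O. J., *SIAM J. Control Optim.*, **35**, 860–875 (1997).

¹⁰ Rado, R., *Quart. J. Math.*, **13**, 83–89 (1942).

¹¹ Bailey, R. A., Praeger, C. E., Rowley, C. A., and Speed, T. P., *Proc. London Math. Soc.* (3), **47**, 69–82 (1983).

¹² Cohen, S. D., *Proc. London Math. Soc.* (3), **43**, 227–250 (1981); Serre, J.-P., *Topics in Galois Theory*, Boston, 1992, §§3.3–3.4.

¹³ Morgan, A. P., Sommese, A. J., and Wampler, C. W., *SIAM J. Numer. Anal.*, **32**, 1308–1325 (1995).

¹⁴ Bewley, T., and Kohlberg, E., *Math. Oper. Res.*, **1**, 197–208 (1976). The use of Puiseux series in Theorem 2 also follows this paper.

¹⁵ Valiant, L. G., *Theoret. Comput. Sci.*, **8**, 189–201 (1979).
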